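# Finite product mapping systems for the global alignment kernel and their limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin (2011) extended mapping kernels to countably infinite mapping systems and used an infinite covering to reprove that the global alignment kernel is positive definite. We ask whether the infinity is necessary. Let the local kernel be $\lambda=\mu/(1-\mu)$, where $\mu$ is positive definite and less than 1 on the diagonal. Consider finite transitive mapping systems that depend only on the lengths of the series, and whose primitive kernel is a product of positive definite factors reading one letter of each series. We prove that, on series of any fixed length $n\ge2$, such a system approximates the global alignment kernel within a constant factor in the Loewner order if and only if $C\lambda-\lambda^2$ is positive definite for some $C$.

For Cuturi's Gaussian-based local kernel on an interval, no such approximation exists, even for series of length two. For the Laplace local kernel, there is an exact finite covering for every bound on the length. For translation-invariant local kernels vanishing at infinity, and systems with bounded factors, we also determine how large the largest equivalence class must be for approximation within a factor 2. For fixed $n$, the answer has order $(1+C)^{n-1}$, with $C$ the least constant above. A truncation of Shin's covering attains it.

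**Keywords:** mapping kernel, covering, alignment, lower bound

## 1. Introduction

A mapping kernel has the form

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(\gamma_x(x'),\gamma_y(y')),\qquad M_{x,y}\subseteq\mathcal X'_x\times\mathcal X'_y .$$

The mapping system $\{M_{x,y}\}$ is *transitive* when it defines a symmetric and transitive relation on the disjoint union of the sets $\mathcal X'_x$. Throughout, "positive definite" means that all Gram matrices are positive semidefinite.

**Theorem 1 (Shin and Kuboyama (2008); Shin (2011))** *If the mapping system is transitive, the sets $M_{x,y}$ are countable, $\kappa$ is positive definite and the sums converge absolutely, then $K$ is positive definite.*

The finite case is from 2008. The countable case supports the *covering technique* of Shin (2011), which replaces a finite non-transitive system by an infinite transitive one with the same kernel. That paper gives two applications: a soft Levenshtein kernel and the global alignment kernel. It does not determine whether a finite system could have served instead. For the first application, a standard identity shows that it could (Section 4.2.1). The second is our subject.

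We first recall the construction. Let $\Sigma$ be any set. Throughout the paper, $\mu\ne0$ is a real positive definite kernel on $\Sigma$ with $\mu(a,a)<1$ for all $a$, and

$$\lambda=\frac{\mu}{1-\mu}=\sum_{p\ge1}\mu^p .$$

Products and powers of kernels are pointwise. An *alignment* of two nonempty series $x,y$ over $\Sigma$ is a path of cells from $(1,1)$ to $(|x|,|y|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. The global alignment kernel is

$$K_\lambda(x,y)=\sum_{\alpha}\prod_{(i,j)\in\alpha}\lambda(x_i,y_j),$$

where $\alpha$ ranges over alignments.

Let $S(\ell,p)$ be the set of nondecreasing surjections from $\{1,\dots,p\}$ onto $\{1,\dots,\ell\}$. It has $\binom{p-1}{\ell-1}$ elements. Shin's covering is $\bigsqcup_{p\ge1}S(|x|,p)\times S(|y|,p)$. The covering map $\varphi$ turns $(s,t)$ into an alignment by deleting repetitions from the sequence of cells $(s(j),t(j))$.

**Theorem 2 (Cuturi et al. (2007); Shin (2011))** *The kernel $K_\lambda$ is positive definite, and*

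$$K_\lambda=\sum_{p\ge1}K^{(p)},\qquad K^{(p)}(x,y)=\sum_{s\in S(|x|,p)}\ \sum_{t\in S(|y|,p)}\ \prod_{j=1}^p\mu(x_{s(j)},y_{t(j)}). \tag{1}$$

Later work has concentrated on the hypothesis that $\mu=\lambda/(1+\lambda)$ is positive definite. Cuturi (2011) proposed the now common choice in which $\mu$ is half of a Gaussian kernel. Blondel et al. (2021) verified the hypothesis for $\lambda(a,b)=e^{-|a-b|}$. As reported by Cho and Jang (2026), Tanaka (2026) showed that the hypothesis is also necessary.

These results concern when the kernel is positive definite. We study how large a transitive system must be to represent it, and we know of no earlier lower bound for this question.

Some restriction on the system is needed, since every positive definite kernel is a one-term mapping kernel with itself as primitive kernel. We keep two features of (1): the mapping system depends only on the lengths, and the primitive kernel is a product of local factors. Under these restrictions, Theorem 6 gives a dichotomy. Either truncations of (1) approximate $K_\lambda$ to arbitrary relative accuracy on series of bounded length, or no finite system comes within any constant factor. Section 3 contains the proof. Section 4 gives matching bounds on the size of the system in the translation-invariant case, and shows that the two local kernels just mentioned lie on opposite sides of the dichotomy.

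## 2. Finite product systems

This section specifies the finite systems that we allow and states the main theorem.

We write $F\preceq G$ when $G-F$ is positive definite, and $F\lesssim G$ when $F\preceq RG$ for some constant $R$. Multiplication by a positive definite kernel, pointwise or tensorial, preserves both relations. Two positive definite kernels are *equivalent* when $F\lesssim G\lesssim F$. This holds exactly when their reproducing kernel Hilbert spaces contain the same functions (Aronszajn, 1950). The set of nonempty series of length at most $n$ is denoted by $\Sigma^{\le n}$.

### 2.1. Conditions on the systems

**Definition 3** *A* finite product system *on $\Sigma^n$ or $\Sigma^{\le n}$ consists of:*

1. *finite sets $\mathcal X'_x$ and a transitive mapping system $\{M_{x,y}\}$, both depending only on the lengths of the series;*
2. *a primitive kernel $\kappa_1\otimes\dots\otimes\kappa_q$, whose* factors *$\kappa_j$ are positive definite kernels on arbitrary sets;*
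3. *maps $\gamma_x(t)=(\gamma_{t,1}(x),\dots,\gamma_{t,q}(x))$ for $t\in\mathcal X'_x$.*

*We call the functions $\gamma_{t,j}$* readers*. The system is* letterwise *if every reader is a function of a single letter $x_{\pi(t,j)}$.*

Constant readers are allowed. Factors and readers need not be continuous, bounded or related to $\lambda$. In particular, real weights of either sign can be attached to the indices $t$. On strings of bounded length, the spectrum kernel and the gap-weighted subsequence kernels are letterwise.

On $\Sigma^n$, transitivity means that $M_{x,y}$ is an equivalence relation on those indices that occur in it. The size of its largest class is the *width* of the system.

Different classes may use different lists of factors. To fit this into Definition 3, concatenate the lists and send unused readers to a new symbol $*$, with $\kappa_j(*,*)=1$ and $\kappa_j(*,z)=0$ for $z\ne*$.

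Our lower bounds apply to systems as in Definition 3, which need not be coverings. Our exact construction has the following more special form.

**Definition 4** *A* finite covering *of $K_\lambda$ on $\Sigma^{\le n}$ is a finite family of tuples $(\kappa_{c,1},\dots,\kappa_{c,p_c})$ of positive definite kernels on $\Sigma$ with the following property. For $x,y\in\Sigma^{\le n}$, the map $\varphi$ takes $\bigsqcup_cS(|x|,p_c)\times S(|y|,p_c)$ onto the set of alignments, and every alignment $\alpha$ satisfies*

$$\sum_c\ \sum_{\varphi(s,t)=\alpha}\ \prod_{j=1}^{p_c}\kappa_{c,j}(x_{s(j)},y_{t(j)})=\prod_{(i,j)\in\alpha}\lambda(x_i,y_j). \tag{2}$$

A finite covering is a letterwise system, and it resolves $K_\lambda$ in the sense of Shin (2011, Definition 11).

### 2.2. Main theorem

**Definition 5** *Let $C(\lambda)$ be the least $C\ge0$ with $\lambda^2\preceq C\lambda$, or $\infty$ if there is none.*

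The condition $C(\lambda)<\infty$ has been studied for other reasons. It says that the space of $\lambda$ is a *reproducing kernel Hilbert algebra* in the sense of Giannakis and Montgomery (2024), who relate it to subconvolutive weights.

**Theorem 6** *The following conditions are equivalent.*

1. *$C(\lambda)<\infty$.*
2. *For some $n\ge2$, the kernel of some letterwise finite product system on $\Sigma^n$ is equivalent to $K_\lambda$.*
3. *For every $n$ and $\varepsilon\in(0,1)$, there is $P$ such that $(1-\varepsilon)K_\lambda\preceq\sum_{p<P}K^{(p)}\preceq K_\lambda$ on $\Sigma^{\le n}$.*
4. *For every $n$ and $\theta\in(0,1)$, the kernel $K_{\theta\lambda}$ has a finite covering on $\Sigma^{\le n}$.*

*When they hold, one can take*

$$P=\lceil16(1+C(\lambda))\rceil\,\bigl(2n+\lceil\log_4(1/\varepsilon)\rceil\bigr). \tag{3}$$

The value $\theta=1$ is also allowed in condition 4 under the stronger assumption $\lambda\lesssim\mu$ (Proposition 11).

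## 3. A proof of Theorem 6

We write (1) as a feature map into a tensor algebra. Such feature maps are familiar for sequence kernels; see Király and Oberhauser (2019).

Choose vectors $v_a$ in a complex Hilbert space $H$ with $\langle v_a,v_b\rangle=\mu(a,b)$. In the Fock space $\mathcal F=\bigoplus_{p\ge0}H^{\otimes p}$, with the tensor product as multiplication, put

$$k_a=\sum_{p\ge1}v_a^{\otimes p},\qquad \Phi(x)=k_{x_1}\cdots k_{x_{|x|}} .$$

The degree-$p$ part of $\Phi$ is a feature map for $K^{(p)}$. Hence $\langle\Phi(x),\Phi(y)\rangle=K_\lambda(x,y)$ and $\langle k_a,k_b\rangle=\lambda(a,b)$.

Since $\|v_a\|<1$, multiplication by $k_a$ on either side is bounded. If $v_a\neq0$, right multiplication is also bounded below, because $fk_a(1-v_a)=fv_a$ gives

$$\|fk_a\|\ge\frac{\|v_a\|}{1+\|v_a\|}\,\|f\|. \tag{4}$$

### 3.1. 2 implies 1

The features of a finite product system form a matrix of finite rank over a polynomial ring, so finitely many rows and columns determine it. Bombieri's inequality turns this algebraic fact into an inequality between kernels.

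We identify homogeneous polynomials with symmetric tensors and give them the tensor norm, which is the Bombieri norm. The product of polynomials is the tensor product followed by the orthogonal projection onto symmetric tensors.

**Proposition 7 (Beauzamy et al. (1990))** *Homogeneous polynomials $f,g$ of degrees $d,e$, in any finite number of variables, satisfy $\|fg\|\ge\binom{d+e}{d}^{-1/2}\|f\|\,\|g\|$.*

For a kernel $L$ on $\Sigma^2$, define its *slices* by

$$L_b(a,a')=L(ab,a'b),\qquad L^a(b,b')=L(ab,ab').$$

**Lemma 8** *If $L$ is the kernel of a letterwise finite product system on $\Sigma^2$, then there are letters $a_1,\dots,a_r,b_1,\dots,b_r$ such that*

$$L\lesssim\sum_{i,j=1}^r L_{b_j}\otimes L^{a_i}.$$

**Proof** Let $\phi_j$ be a feature map of $\kappa_j$ into a Hilbert space $H_j$. Let $H_0$ have an orthonormal basis $e_{[t]}$ indexed by the equivalence classes. We work in the algebraic symmetric algebra of $H_0\oplus\dots\oplus H_q$. This is an integral domain, and any finitely many of its elements are polynomials in finitely many variables. Put

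$$Z(a,b)=\sum_t e_{[t]}\prod_{j=1}^q\phi_j(\gamma_{t,j}(ab)),$$

where $t$ ranges over the indices that occur in the mapping system. Since the spaces $H_j$ are mutually orthogonal,

$$\langle Z(a,b),Z(a',b')\rangle=\frac{L(ab,a'b')}{(q+1)!}. \tag{5}$$

Each summand of $Z(a,b)$ is a function of $a$ times a function of $b$. The matrix $Z$ therefore has finite rank $r$ over the field of fractions. If $r=0$, there is nothing to prove.

Otherwise, choose an $r\times r$ submatrix $N=(Z(a_i,b_j))$ with $D=\det N\ne0$. Adding the row $a$ and the column $b$ gives a vanishing determinant. Expanding it, we obtain

$$D\,Z(a,b)=\sum_{i,j}(\operatorname{adj}N)_{ji}\,Z(a,b_j)\,Z(a_i,b).$$

Multiply by finitely supported coefficients $c(a,b)$ and sum. On the left, apply Proposition 7. On the right, use that symmetrization is a contraction. This gives a constant $R$, independent of $c$, with

$$\Bigl\|\sum_{a,b}c(a,b)Z(a,b)\Bigr\|^2\le R\sum_{i,j}\Bigl\|\sum_{a,b}c(a,b)\,Z(a,b_j)\otimes Z(a_i,b)\Bigr\|^2 .$$

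By (5), this is the assertion. ∎

**Lemma 9** *Suppose that a finite product system on $\Sigma^n$ has a kernel $K'$ equivalent to $K_\lambda$, and that none of its readers depends on both of the positions $i<i'$. Fix $c\in\Sigma$. Let $x(a,b)$ be the series with $a$ at position $i$, $b$ at position $i'$ and $c$ elsewhere. Then, as kernels on $\Sigma^2$,*

$$K_\lambda(x(a,b),x(a',b'))\lesssim\lambda(a,a')\,\lambda(b,b').$$

**Proof** Lemma 8 applies to $L(ab,a'b')=K'(x(a,b),x(a',b'))$. For fixed $b$, the vector $\Phi(x(a,b))$ is the image of $k_a$ under a fixed bounded operator. Together with $K'\lesssim K_\lambda$, this gives $L_b\lesssim\lambda$. Likewise $L^a\lesssim\lambda$. Hence $L\lesssim\lambda\otimes\lambda$, and $K_\lambda\lesssim K'$ finishes the proof. ∎

**Lemma 10** *Let $n\ge2$. If $K_\lambda\preceq R\,\lambda^{\otimes n}$ on $\Sigma^n$, then $C(\lambda)<\infty$ and $\binom{\lfloor C(\lambda)\rfloor}{n-1}\le R$.*

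**Proof** Restricted to constant series, the hypothesis reads

$$\sum_{p\ge1}\binom{p-1}{n-1}^2\mu^p\preceq R\,\lambda^n=R\sum_{p\ge1}\binom{p-1}{n-1}\mu^p . \tag{6}$$

Write $F[c]$ for the quadratic form of a kernel $F$ at a finitely supported vector $c$. If $\lambda[c]=0$, then every $\mu^p[c]$ vanishes, and so does $\lambda^2[c]$.

If $\lambda[c]=1$, define a random variable $J$ by $\Pr(J=p-1)=\mu^p[c]$. Since $\lambda^2=\sum_p(p-1)\mu^p$, we have $\lambda^2[c]=\mathbb EJ$. Thus $C(\lambda)$ is the supremum of these expectations.

Let $B$ be the piecewise linear interpolation of $j\mapsto\binom j{n-1}$ on $[0,\infty)$. It is convex, nondecreasing and unbounded. By (6),

$$(\mathbb EB(J))^2\le\mathbb E[B(J)^2]\le R\,\mathbb EB(J)<\infty .$$

Jensen's inequality now gives $B(\mathbb EJ)\le\mathbb EB(J)\le R$. Take the supremum over $c$. ∎

Now assume condition 2. Apply Lemma 9 to positions 1 and 2, with a letter $c$ such that $v_c\ne0$. Here $\Phi(x(a,b))=\Phi(ab)k_c^{\,n-2}$, so (4) gives $K_\lambda\lesssim\lambda\otimes\lambda$ on $\Sigma^2$. Lemma 10 yields condition 1.

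### 3.2. 1 implies 3, and 3 implies 2

A multiple of a truncation of (1) is the kernel of a letterwise system, so 3 implies 2.

Assume $C=C(\lambda)<\infty$. For every $k\ge1$,

$$\sum_{p\ge k}\mu^p\preceq\frac1k\sum_{p\ge1}p\,\mu^p=\frac{\lambda+\lambda^2}{k}\preceq\frac{1+C}{k}\,\lambda. \tag{7}$$

We extend this estimate from letters to series by means of the standard backward shift on $\mathcal F$.

Let $B_k:\mathcal F\to H^{\otimes k}\otimes\mathcal F$ discard the degrees below $k$ and split off the first $k$ tensor factors of the rest. Then $\|B_kf\|$ is the norm of the part of $f$ of degree at least $k$, and $B_{k+P}=(I\otimes B_P)B_k$.

Let $V_n$ be the closed span of the $\Phi(x)$ with $|x|\le n$, including the empty series, for which $\Phi=1$. We have $B_11=0$, and $k_a=v_a(1+k_a)$ gives

$$B_1\Phi(x)=v_{x_1}\otimes\bigl(\Phi(x)+\Phi(x_2\cdots x_{|x|})\bigr).$$

In particular, $B_kV_n\subseteq H^{\otimes k}\otimes V_n$.

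Fix $n\ge1$, and let $Q$ be the orthogonal projection onto $V_n\ominus V_{n-1}$. The contraction $(I\otimes Q)B_k$ vanishes on $V_{n-1}$, and for $|x|=n$,

$$(I\otimes Q)B_k\Phi(x)=v_{x_1}^{\otimes k}\otimes Q\Phi(x). \tag{8}$$

On $\Sigma^n$, define $N(x,y)=\langle Q\Phi(x),Q\Phi(y)\rangle$ and $\mu_1(x,y)=\mu(x_1,y_1)$. For $f\in V_n$,

$$\|(I\otimes Q)B_1f\|=\|(I\otimes Q)B_1Qf\|\le\|Qf\|.$$

By (8), this says that $G=(1-\mu_1)N$ is positive definite. Multiplying (7) by $G$, we get

$$\mu_1^kN=G\sum_{p\ge k}\mu_1^p\preceq\frac{1+C}{k}\,G\sum_{p\ge0}\mu_1^p=\frac{1+C}{k}\,N .$$

Take $k=\lceil16(1+C)\rceil$. By (8) again, $(I\otimes Q)B_k$ has norm at most $1/4$ on $V_n$.

Let $\tau_n(P)$ be the norm of $B_P$ on $V_n$. For a unit vector $f\in V_n$, we have shown that $B_kf=g+g'$, where

$$g\in H^{\otimes k}\otimes V_{n-1},\quad\|g\|\le1,\qquad g'\in H^{\otimes k}\otimes V_n,\quad\|g'\|\le\tfrac14 .$$

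Applying $I\otimes B_P$ gives

$$\tau_n(P+k)\le\tau_{n-1}(P)+\tfrac14\tau_n(P).$$

Moreover, $\tau_n(0)=1$, and $\tau_0(P)=0$ for $P\ge1$. Induction on $m$ gives $\tau_n(mk)\le4^n2^{-m}$ for all $n,m\ge0$. Therefore

$$\sum_{p\ge mk}K^{(p)}\preceq16^n4^{-m}K_\lambda\quad\text{on }\Sigma^{\le n}.$$

The choice $m=2n+\lceil\log_4(1/\varepsilon)\rceil$ proves condition 3 with the value (3).

### 3.3. 1 and 4 are equivalent

To obtain an exact covering, we absorb the tail of (1) into its first terms. The last step borrows an idea from the proof that a small perturbation of the maximally mixed quantum state is separable (Życzkowski et al., 1998; Braunstein et al., 1999).

**Proposition 11** *If $\lambda\lesssim\mu$, then $K_\lambda$ has a finite covering on $\Sigma^{\le n}$ for every $n$.*

**Proof** Choose $R>1$ with $\lambda\preceq R\mu$. Let $A$ be the space of real symmetric kernels $f$ on $\Sigma$ for which

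$$\|f\|=\inf\{c\ge0:-c\mu\preceq f\preceq c\mu\}$$

is finite. If $\|f\|,\|g\|\le1$, then

$$2(\mu^2\pm fg)=(\mu+f)(\mu\pm g)+(\mu-f)(\mu\mp g)\succeq0 .$$

Since $\mu^2\preceq\lambda\preceq R\mu$, it follows that $\|fg\|\le R\|f\|\|g\|$ on $A$.

Put $\rho=1-1/R$. Then $\mu\lambda=\lambda-\mu\preceq\rho\lambda$, so $\mu^{k+1}\preceq\mu^k\lambda\preceq R\rho^k\mu$. As $\mu^k\lambda$ is the remainder of the series $\sum_p\mu^p$ after $k$ terms, this series converges absolutely to $\lambda$ in $A$.

Let $L=2n-1$, the largest number of cells in an alignment. Give the algebraic sum $\mathcal A=\bigoplus_{\nu=1}^LA^{\otimes\nu}$ the sum of the projective tensor norms. Define a linear map $\Delta:\bigoplus_{p\ge1}A^{\otimes p}\to\mathcal A$ by

$$\Delta(f_1\otimes\dots\otimes f_p)=\sum_{\nu=1}^L\ \sum_{0=i_0<\dots<i_\nu=p}\ \bigotimes_{l=1}^\nu\ \prod_{i_{l-1}<j\le i_l}f_j .$$

Evaluating the degree-$\nu$ component at the $\nu$ cells of an alignment gives the sum over the fiber of $\varphi$ in (2). It therefore suffices to find a finite sum $\Omega$ of tensor products of positive definite kernels with

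$$\Delta\Omega=\Lambda:=\sum_{\nu=1}^L\lambda^{\otimes\nu}.$$

Put $\Omega_P=\sum_{p=1}^P\mu^{\otimes p}$. The degree-$\nu$ component of $\Delta\Omega_P$ is the sum of $\mu^{k_1}\otimes\dots\otimes\mu^{k_\nu}$ over positive integers with $k_1+\dots+k_\nu\le P$. By absolute convergence, $\Lambda-\Delta\Omega_P\to0$ in $\mathcal A$.

On $\mathcal A$, the map $\Delta$ is the identity plus a bounded map that strictly lowers the degree. Hence it has a bounded inverse there. For some $P>L$, we can thus write

$$(\Delta|_{\mathcal A})^{-1}(\Lambda-\Delta\Omega_P)=\sum_ic_i\,f_{i,1}\otimes\dots\otimes f_{i,\nu_i},$$

where the sum is finite, $\nu_i\le L$, $c_i\ge0$, $\sum_ic_i\le1$ and $\|f_{i,j}\|\le1$. Adding $\Omega_P$ gives an element $\Omega$ with $\Delta\Omega=\Lambda$, namely

$$\Omega=\sum_{p=1}^P\Bigl(1-\sum_{i:\nu_i=p}c_i\Bigr)\mu^{\otimes p}+\sum_ic_i\bigl(\mu^{\otimes\nu_i}+f_{i,1}\otimes\dots\otimes f_{i,\nu_i}\bigr).$$

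This has the required form, because

$$\mu^{\otimes\nu}+f_1\otimes\dots\otimes f_\nu=2^{1-\nu}\sum_{\substack{\epsilon\in\{\pm1\}^\nu\\ \epsilon_1\cdots\epsilon_\nu=1}}\ \bigotimes_{j=1}^\nu(\mu+\epsilon_jf_j),$$

and $\mu\pm f_j\succeq0$ when $\|f_j\|\le1$. Finally, the term $\mu^{\otimes P}$ makes $\varphi$ surjective. ∎

For $\theta\in(0,1)$, the kernel that plays the role of $\mu$ for $\theta\lambda$ is

$$\mu_\theta=\frac{\theta\lambda}{1+\theta\lambda}=\theta\sum_{p\ge1}(1-\theta)^{p-1}\mu^p .$$

It satisfies our standing assumptions. Under condition 1, inequality (7) with $k\ge2(1+C(\lambda))$ gives

$$\lambda\preceq2\sum_{1\le p<k}\mu^p\lesssim\mu_\theta .$$

Proposition 11, applied to $\theta\lambda$, gives condition 4.

Conversely, condition 4 gives condition 2 for $\theta\lambda$. By Section 3.1, $C(\theta\lambda)=\theta C(\lambda)$ is finite. This completes the proof of Theorem 6. ∎

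## 4. The size of finite systems

When finite systems exist, one may hope for a system much smaller than the truncation of Shin's covering. We rule this out for translation-invariant local kernels vanishing at infinity, and then turn to specific kernels.

### 4.1. Width theorem

**Theorem 12** *Let $\Sigma$ be an unbounded subgroup of $\mathbb R^d$. Suppose that $\lambda(a,b)$ depends only on $a-b$ and tends to 0 as $|a-b|\to\infty$. Let $n\ge2$. If a letterwise finite product system on $\Sigma^n$ has bounded factors, width $w$ and a kernel $K'$ with $K_\lambda\preceq K'\preceq RK_\lambda$, then $C(\lambda)<\infty$ and*

$$wR\ge\binom{\lfloor C(\lambda)\rfloor}{n-1}.$$

*When $C(\lambda)<\infty$, the least width of such a system with $R=2$ is $\Theta\bigl((1+C(\lambda))^{n-1}\bigr)$, with constants depending only on $n$.*

**Proof** We compare two limits. In one, all letters of a series move to infinity together. In the other, they move separately.

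Fix a finite set $E\subseteq\Sigma$ and a sequence $s_i\to\infty$ in $\Sigma$. Let $\phi_{t,j}(a)$ be the feature vector, for $\kappa_j$, of the output of the reader $\gamma_{t,j}$ on the letter $a$. These vectors are bounded. Passing to a subsequence, we may assume the following for all $t,t',j$ and $a,b\in E$.

- The vectors $\phi_{t,j}(a+s_i)$ converge weakly to some $u_{t,j}(a)$.
- The inner products of $\phi_{t,j}(a+s_i)-u_{t,j}(a)$ and $\phi_{t',j}(b+s_i)-u_{t',j}(b)$ converge.

A limit of Gram matrices is a Gram matrix, so we may write the second limits as $\langle r_{t,j}(a),r_{t',j}(b)\rangle$.

For $x,y\in E^n$, let $K'_1(x,y)$ be the limit of $K'$ when all letters of both series are shifted by $s_i$. Let $K'_2(x,y)$ be the iterated limit, over $i_1,\dots,i_n$, when the $l$-th letters of both series are shifted by $s_{i_l}$. Suppressing the arguments $x_{\pi(t,j)}$ and $y_{\pi(t',j)}$, we have

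$$K'_1=\sum_{t\sim t'}\prod_j\bigl(\langle u_{t,j},u_{t',j}\rangle+\langle r_{t,j},r_{t',j}\rangle\bigr),$$

$$K'_2=\sum_{t\sim t'}\prod_j\bigl(\langle u_{t,j},u_{t',j}\rangle+\delta_{\pi(t,j),\pi(t',j)}\langle r_{t,j},r_{t',j}\rangle\bigr).$$

For $J\subseteq\{1,\dots,q\}$, put $\Psi_{t,J}=\bigotimes_{j\in J}r_{t,j}\otimes\bigotimes_{j\notin J}u_{t,j}$, and expand both products. An equivalence class $T$ and a set $J$ contribute to $K'_1$ the kernel of the feature map $\sum_{t\in T}\Psi_{t,J}$.

Partition $T$ according to the restriction of $\pi(t,\cdot)$ to $J$. The contribution of $T$ and $J$ to $K'_2$ is the sum, over the parts $T'$, of the kernels of $\sum_{t\in T'}\Psi_{t,J}$. There are at most $w$ parts, so the Cauchy–Schwarz inequality gives $K'_1\preceq wK'_2$.

A common shift leaves $K_\lambda$ unchanged. Under separate shifts, every off-diagonal cell has weight tending to 0, so $K_\lambda$ tends to $\lambda^{\otimes n}$. The hypothesis passes to both limits, and we obtain

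$$K_\lambda\preceq K'_1\preceq wK'_2\preceq wR\,\lambda^{\otimes n}\quad\text{on }E^n .$$

Since $E$ is arbitrary, Lemma 10 gives the stated inequality. Together with $w\ge1$, it gives the lower bound in the last assertion.

For the upper bound, take $K'=2\sum_{p<P}K^{(p)}$, with $P$ given by (3) for $\varepsilon=1/2$. Its factors are bounded, and its classes $S(n,p)$ have at most $P^{n-1}$ elements. ∎

### 4.2. Examples

#### 4.2.1. Levenshtein edit distance kernel

We record why the first example of Shin (2011) needs no infinite system. The argument is a weighted form of a standard identity for Delannoy numbers, and we claim no novelty for it.

Let $g=e^{-\gamma}$, where $\gamma>0$. An insertion or deletion has weight $g$, and replacing $a$ by $b$ has weight $g^{1-\delta_{a,b}}$. In an edit script, mark every replacement, and every pair consisting of a deletion immediately followed by an insertion. Each unmarked stretch consists of insertions followed by deletions, so it is determined by the letters it consumes. The kernel therefore equals

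$$\sum_{k\ge0}g^{|x|+|y|-2k}\sum_{\substack{i_1<\dots<i_k\\ j_1<\dots<j_k}}\ \prod_{l=1}^k\bigl(g^{1-\delta_{x_{i_l},y_{j_l}}}+g^2\bigr).$$

On strings of bounded length, this is a letterwise finite product system.

#### 4.2.2. Laplace local kernel

**Corollary 13** *For $\lambda(a,b)=e^{-|a-b|}$ on $\mathbb R$, the kernel $K_\lambda$ has a finite covering on $\mathbb R^{\le n}$ for every $n$.*

**Proof** Here $\mu(a,b)=g(|a-b|)$, where $g(r)=1/(1+e^r)$. We have $g''>0$ on $(0,\infty)$ and $\int_0^\infty g''=1/4$. For $\omega\neq0$, two integrations by parts give the Fourier transform

$$\widehat\mu(\omega)=\frac2{\omega^2}\int_0^\infty g''(r)(1-\cos\omega r)\,dr .$$

Thus $\widehat\mu$ is continuous and strictly positive, also at 0. By the Riemann–Lebesgue lemma, $\omega^2\widehat\mu(\omega)\to1/2$ at infinity. Hence $\widehat\lambda(\omega)=2/(1+\omega^2)$ is at most a constant times $\widehat\mu(\omega)$. So $\lambda\lesssim\mu$, and Proposition 11 applies. ∎

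#### 4.2.3. Gaussian-based local kernel

Cuturi's choice is $\mu(a,b)=\frac12e^{-(a-b)^2/2\sigma^2}$. It satisfies the hypothesis of the next theorem with $\beta=\sigma\sqrt{2\ln2}$. In this case the obstruction extends beyond letterwise systems.

**Theorem 14** *Let $\Sigma\subseteq\mathbb R$ contain one of its accumulation points. Let $\mu(a,b)=\int e^{\mathrm i\omega(a-b)}m(d\omega)$, where $m$ is a symmetric positive measure of mass less than 1, and suppose that $\int e^{\beta\omega}m(d\omega)=1$ for some $\beta>0$. If a finite product system on $\Sigma^n$ has a kernel equivalent to $K_\lambda$, then for every two positions it has a reader that depends on both.*

**Proof** Suppose that no reader depends on both $i<i'$. Apply Lemma 9, with $c\in\Sigma$ an accumulation point. Its conclusion provides a bounded operator $T:\mathcal F\otimes\mathcal F\to\mathcal F$ such that $T(k_a\otimes k_b)=\Phi(x(a,b))$ for $a,b\in\Sigma$.

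The function $M(s)=\int\cosh(s\omega)\,m(d\omega)$ is continuous and strictly increasing on $[0,\beta]$, with $M(0)>0$ and $M(\beta)=1$. Take $H=L^2(m)$ and $v_z(\omega)=e^{\mathrm i\omega z}$. On the strip $|\operatorname{Im}z|<\beta/2$, the map $z\mapsto v_z$ is holomorphic and $\|v_z\|^2=M(2\operatorname{Im}z)<1$. Hence $k_z$ and $\Phi(x(z,z))$ are holomorphic there. By the identity theorem,

$$T(k_z\otimes k_z)=\Phi(x(z,z))$$

throughout the strip.

Let $z=c+\mathrm is$ with $0<s<\beta/2$, and put

$$\ell=\|k_z\|^2=\frac{M(2s)}{1-M(2s)} .$$

The inner products among $v_c$ and $v_z$ are $M(0)$, $M(s)$ and $M(2s)$. Therefore $\|\Phi(x(z,z))\|^2$ is a sum over alignments in which every cell has real weight at least $M(0)$. Some alignment passes through $(i,i)$, $(i,i')$ and $(i',i')$, and each of these three cells has weight $\ell$. Consequently,

$$M(0)^{2n}\,\ell^3\le\|\Phi(x(z,z))\|^2\le\|T\|^2\ell^2 .$$

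This is impossible, since $\ell\to\infty$ as $s\to\beta/2$. ∎

For these kernels, no letterwise finite system comes within a constant factor of $K_\lambda$, even for series of length two with values in an arbitrarily short interval. Readers that see contiguous windows do not help either, unless some window is the whole series. In contrast, Shin's countable covering is exact and reads one letter at a time.

Quantizing the values makes finite approximation possible, at the following cost.

**Corollary 15** *Let $\mu(a,b)=\frac12e^{-(a-b)^2/2\sigma^2}$ on $\Sigma=h\mathbb Z$, where $0<h\le\sigma$, and let $n\ge2$. Among letterwise finite product systems on $\Sigma^n$ with bounded factors and $K_\lambda\preceq K'\preceq2K_\lambda$, the least width is $\Theta\bigl((\sigma/h)^{n-1}\bigr)$, with constants depending only on $n$.*

**Proof** Appendix A shows that $C(\lambda)=\Theta(\sigma/h)$. Apply Theorem 12. ∎

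## 5. Conclusion

Among length-dependent systems with letterwise product kernels, Shin's passage to countably infinite systems cannot be avoided: the standard Gaussian-based global alignment kernel has no finite substitute, even up to a constant factor. The constant $C(\lambda)$ decides in general whether such a substitute exists. In the setting of Theorem 12, it also determines the least width up to a factor depending on $n$.

Two points remain open. Theorem 6 gives exact finite coverings for $\theta\lambda$ with $\theta<1$, and we do not know whether $C(\lambda)<\infty$ alone suffices at $\theta=1$. We also do not know whether the boundedness of the factors can be dropped from Theorem 12. Theorems 6 and 14 do not need it.

## Appendix A. The constant $C(\lambda)$ in Corollary 15

By scaling, take $\sigma=1$. We write $\asymp$ for equality up to absolute constant factors. The spectral density of $\lambda$ on $\mathbb R$ is

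$$f(\omega)=\sum_{k\ge1}2^{-k}(2\pi k)^{-1/2}e^{-\omega^2/2k}.$$

With $\beta=\sqrt{2\ln2}$, we have the standard integral

$$\int_0^\infty2^{-t}(2\pi t)^{-1/2}e^{-\omega^2/2t}\,dt=\frac{e^{-\beta|\omega|}}{\beta}.$$

The factor $e^{-\omega^2/2t}$ is nondecreasing in $t$. Hence, up to absolute constants, the $k$-th term of $f$ is at least the integral over $[k-1,k]$ and at most the integral over $[k,k+1]$. It follows that

$$f(\omega)\asymp e^{-\beta|\omega|},\qquad (f*f)(\omega)\asymp(1+|\omega|)e^{-\beta|\omega|}.$$

On $h\mathbb Z$, the spectral densities of $\lambda$ and $\lambda^2$ are the periodizations of $f$ and $f*f$ with period $2\pi/h$. They are continuous, so by Herglotz's theorem $C(\lambda)$ is the supremum of their ratio. With $\omega_l=\omega+2\pi l/h$,

$$C(\lambda)\asymp1+\sup_{|\omega|\le\pi/h}\frac{\sum_{l\in\mathbb Z}|\omega_l|\,e^{-\beta|\omega_l|}}{\sum_{l\in\mathbb Z}e^{-\beta|\omega_l|}} .$$

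At $\omega=\pi/h$, every $|\omega_l|$ is at least $\pi/h$, so the fraction is at least $\pi/h$.

For the upper bound, keep only $l=0$ in the denominator. Since $h\le1$, we have $|\omega_l|-|\omega|\ge2\pi\max(|l|-1,0)$. Also $|\omega_l|\le(2|l|+1)\pi/h$. The fraction is therefore at most

$$\frac\pi h\sum_{l\in\mathbb Z}(2|l|+1)\,e^{-2\pi\beta\max(|l|-1,0)}=O(1/h).$$

Thus $C(\lambda)\asymp1/h$.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery. Products of polynomials in many variables. *Journal of Number Theory*, 36:219–245, 1990.

M. Blondel, A. Mensch, and J.-P. Vert. Differentiable divergences between time series. In *AISTATS 2021*, pages 3853–3861, 2021.

S. L. Braunstein, C. M. Caves, R. Jozsa, N. Linden, S. Popescu, and R. Schack. Separability of very noisy mixed states and implications for NMR quantum computing. *Physical Review Letters*, 83:1054–1057, 1999.

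Y. Cho and J. Jang. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

M. Cuturi. Fast global alignment kernels. In *ICML 2011*, pages 929–936, 2011.

M. Cuturi, J.-P. Vert, Ø. Birkenes, and T. Matsui. A kernel for time series based on global alignments. In *ICASSP 2007*, pages II-413–416, 2007.

D. Giannakis and M. Montgomery. An algebra structure for reproducing kernel Hilbert spaces. arXiv:2401.01295, 2024.

F. J. Király and H. Oberhauser. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20(31):1–45, 2019.

K. Shin. Mapping kernels defined over countably infinite mapping systems and their application. In *ACML 2011*, PMLR 20, pages 367–382, 2011.

K. Shin and T. Kuboyama. A generalization of Haussler's convolution kernel: mapping kernel. In *ICML 2008*, 2008.

Tanaka, 2026. Cited as reported in Cho and Jang (2026), Section 8.

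K. Życzkowski, P. Horodecki, A. Sanpera, and M. Lewenstein. Volume of the set of separable states. *Physical Review A*, 58:883–892, 1998.
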